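# Sharp Worst-Case Rates for Multi-Stage Sample Robust Optimization with Lipschitz Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample robust optimization, proposed by Bertsimas, Shtern, and Sturt, places a ball around each of $N$ sample paths and minimizes the average worst-case cost. Its known optimality guarantees for multi-stage problems are asymptotic. We determine the worst-case convergence rate of its decision rules when the decisions and uncertainty are bounded, the cost is Lipschitz, and the conditional distributions are Lipschitz in the past. If $m$ coordinates are observed before the last stage, the best radius gives regret of order $N^{-1/(2m+2)}$. The lower bound holds for any fixed norm, even if each coordinate has its own radius, chosen with knowledge of the data and the true distribution. It holds for a newsvendor problem, and also for a problem with independent stages. If the $m$ coordinates have a density bounded above and below, the order is $N^{-1/(2m+1)}$ up to logarithmic factors, among common radii for which the balls cover most histories. In both settings the minimax rate is $N^{-1/(m+2)}$, and it is attained by using grid cells in place of balls.

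*Key words:* multi-stage stochastic programming; sample robust optimization; $\infty$-Wasserstein ambiguity sets; sample complexity; lower bounds.

## 1. Introduction

A multi-stage stochastic linear problem asks for a decision rule that solves

$$
\text{minimize}\quad \mathbb E[\mathbf c(\xi)^\top \mathbf x(\xi)]\qquad\text{subject to}\quad \mathbf A(\xi)\mathbf x(\xi)\le \mathbf b(\xi)\ \text{ almost surely},
$$

where $\xi\in\mathbb R^d$ is revealed over $T$ stages and each decision may use only the stages already seen. When the distribution is known only through $N$ sample paths, one cannot simply substitute the empirical distribution. A rule could then recognize a path from its first stage and act as though it knew the future.

Bertsimas, Shtern, and Sturt (2018), henceforth BSS, proposed a remedy called sample robust optimization (SRO). Each path is replaced by a ball of radius $\epsilon_N$, and a rule is charged its worst cost on each ball. For $\epsilon_N=\kappa N^{-1/(d+1)}$, their Theorem 4 bounds the optimism of this objective by a multiple of $N^{-1/((d+1)(d+2))}\log N$. Their Theorem 5 gives asymptotic bounds on the optimal value, with no rate. They also point out that their choice of radius can be improved. Later work proves asymptotic optimality with side information (Bertsimas, McCord, and Sturt 2023), for optimal stopping (Sturt 2023), and for two-stage approximations (Bertsimas, Shtern, and Sturt 2022, Dai and Ho 2026).

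Rates are known for methods that first build a scenario tree. Under Lipschitz conditional distributions, Backhoff et al. (2022) show that rounding the data to a grid gives error $O(N^{-1/(T+1)})$ in nested distance for scalar stages. Gao et al. (2024) use such estimators in distributionally robust optimization. Under the same assumption, Blanchet et al. (2024) bound the nested distance by the square root of the Wasserstein distance. The square root in our upper bounds comes from the same balance of two scales as theirs.

SRO is also closely related to adversarial training, which Bungert et al. (2023) showed to be a nonlocal form of total variation regularization. That idea underlies our Lemma 1. Morris et al. (2026) bound the Hausdorff distance between adversarial and Bayes classifiers by $O(\sqrt\epsilon)$ under nondegeneracy and boundary regularity, including for sufficiently large finite samples. For regression with shallow networks, the preprint arXiv:2612.32116 shows that adversarial training with a large radius is suboptimal, through a lower bound of order $\epsilon^{2\beta/(\beta+1)}$ for $\beta$-Hölder targets. We know of no earlier result that identifies the rate of multi-stage SRO once the radius is optimized.

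We identify this rate, and hence how far the guarantees of BSS can be improved by tuning. Throughout, the decisions and uncertainty are bounded, and the cost and conditional distributions are Lipschitz. Let $m$ be the number of coordinates observed before the last stage. We prove the following.

- **An upper bound.** With radius $\epsilon\le1$, the expected regret and the expected error in the optimal value are $O(\sqrt\epsilon+(N\epsilon^m)^{-1/2})$. The best choice of radius gives $N^{-1/(2m+2)}$.

- **A matching lower bound.** For any fixed norm and all large $N$, there is a distribution on which, with high probability, all radii simultaneously give regret at least $cN^{-1/(2m+2)}$. The radii may differ across coordinates, and the stages may be independent. Up to a logarithmic factor, one fixed distribution is this hard for all large $N$ and all small common radii.

- **The rate under a density.** If the history has a density bounded above and below, the exponent improves to $1/(2m+1)$. It improves no further for any common radius at which the balls cover most histories.

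These rates should be compared with the minimax rate $N^{-1/(m+2)}$, which the same robust problem attains when its balls are replaced by grid cells. With $T$ scalar stages, regret $\delta$ therefore takes order $\delta^{-2T}$ paths with optimally tuned balls in the worst case, and order $\delta^{-(T+1)}$ paths with cells.

Section 2 describes the setting. Section 3 treats general distributions, Section 4 treats densities, and Section 5 makes the comparison with cells. Section 6 concludes. The longer proofs appear in the electronic companion.

**Notation.** We write $\|\cdot\|$ for the $\ell_\infty$ norm, $[k]=\{1,\dots,k\}$, $[z]_+=\max\{z,0\}$, and $\mathbf e$ for a vector of ones. The positive constants $c$ and $C$ may change from line to line. They may depend on the dimensions, the decision sets, the cost, and the parameters $L,\lambda,b,\kappa$ below. They never depend on $N$ or on the radii, and they depend on the distribution only through $L$ and $b$.

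## 2. Problem Setting

Section 2.1 defines the class of problems, Section 2.2 the class of distributions, and Section 2.3 the robust problem and its measures of error.

### 2.1. Multi-Stage Optimization with Lipschitz Costs

Let $T\ge2$ and $\xi=(\xi_1,\dots,\xi_T)\in\Xi=[-1,1]^d$. We write $\xi=(u,y)$, where $u=\xi_{1:T-1}\in[-1,1]^m$ is the *history*, $m\ge1$, and $y=\xi_T$. The decision in stage $t$ is chosen before $\xi_t$ is seen. It lies in a nonempty compact set $\mathcal X_t\subset\mathbb R^{n_t}$, which may impose integrality. A decision rule is a Borel map

$$
x(u)=(x_1,x_2(\xi_1),\dots,x_T(\xi_{1:T-1}))\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_T .
$$

The stochastic problem is

$$
J^*=\inf_x J(x),\qquad J(x)=\mathbb E[f(x(u),\xi)].\tag{1}
$$

**Assumption 1.** The cost $f:\mathcal X\times\Xi\to\mathbb R$ is Lipschitz.

This covers linear problems with bounded decisions and with fixed, relatively complete, continuous recourse. Specifically, let the decision in stage $t$ be $(z_t,w_t)$, where $z_t$ lies in a compact set $\mathcal Z_t$ and the continuous vector $w_t$ must satisfy

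$$
H_tw_t\le r_t(z_{1:t},w_{1:t-1},\xi_{1:t-1}).
$$

A final continuous decision $w_{T+1}$, with constraints of the same form, may follow $\xi_T$. The matrices $H_t$ are fixed. The cost and the maps $r_t$ are affine in the decisions, with coefficients affine in $\xi$.

**Proposition 1.** *Suppose that for all $\xi\in\Xi$, all $z$, and all feasible $w_{1:t-1}$, the feasible set for $w_t$ is nonempty and lies in a fixed compact box $\mathcal B_t$. Then there is an instance of Problem (1), satisfying Assumption 1, with the following properties.*

*(a) Each rule $x$ for Problem (1) yields a rule for the linear problem that is feasible on all of $\Xi$ and has cost $f(x(u),\xi)$.*

*(b) Each rule for the linear problem yields a rule for Problem (1) whose cost is no larger wherever the former is feasible.*

**Proof.** See Section EC.1. □

The two formulations thus have the same stochastic and robust optimal values. A rule that is feasible only on the uncertainty sets is evaluated after the repair given by (b) and (a). With bounded demand, the class contains the inventory problem of BSS. It does not contain their lot-sizing problem, where feasibility depends on the integer decisions.

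### 2.2. The Data-Driven Setting

The data $\hat\xi^j=(\hat u^j,\hat y^j)$, $j\in[N]$, are independent draws from an unknown distribution $\mathbb P$ on $\Xi$. We use the regularity condition of Backhoff et al. (2022).

**Assumption 2.** For each $t\ge2$, the conditional distribution of $\xi_t$ has a version $\mathbb P_t(\cdot\mid\xi_{1:t-1})$, defined on the whole cube, that is $L$-Lipschitz in $\xi_{1:t-1}$ for the 1-Wasserstein distance.

No Markov property is assumed. Independent stages correspond to $L=0$.

### 2.3. Sample Robust Optimization

Given uncertainty sets $\mathcal U^1,\dots,\mathcal U^N\subseteq\Xi$, the robust problem is

$$
\hat J_N^*=\inf_x\hat J_N(x),\qquad \hat J_N(x)=\frac1N\sum_{j=1}^N\phi_j(x),\qquad \phi_j(x)=\sup_{(u,y)\in\mathcal U^j}f(x(u),u,y).\tag{2}
$$

**Definition 1.** Fix $\lambda\ge1$. The sets are *$\lambda$-regular with radii* $\epsilon_1,\dots,\epsilon_d\ge0$ if each $\mathcal U^j$ lies in the closed box centered at $\hat\xi^j$ with half-widths $\epsilon_i$, and contains the intersection of $\Xi$ with the concentric closed box with half-widths $\epsilon_i/\lambda$. If all $\epsilon_i$ equal $\epsilon$, we call $\epsilon$ the *common radius*.

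After rescaling, the balls of any fixed norm are $\lambda$-regular for some $\lambda$. The definition also covers $\ell_p$ balls with arbitrary coordinate weights, and radii that vary across samples by a bounded factor.

The *regret* and the *in-sample gap* of a rule are

$$
R(x)=J(x)-J^*,\qquad \hat R_N(x)=\hat J_N(x)-\hat J_N^* .
$$

**Definition 2.** Problem (2) has *accuracy* $\alpha$ if there is a random variable $W$, possibly on an enlarged probability space, such that $\mathbb E W\le\alpha$ and, almost surely,

$$
|\hat J_N^*-J^*|\le W\qquad\text{and}\qquad R(x)\le\hat R_N(x)+W\quad\text{for every rule }x .
$$

## 3. Convergence Rates for General Distributions

We give an upper bound in Section 3.1 and show in Section 3.2 that no choice of radii improves it. Section 3.3 explains the mechanism.

### 3.1. An Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, let the sets be $\lambda$-regular with a deterministic common radius $\epsilon\in(0,1]$. Then Problem (2) has accuracy*

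$$
C\Big(\sqrt\epsilon+\frac1{\sqrt{N\epsilon^m}}\Big).
$$

*In particular, $\epsilon=N^{-1/(m+1)}$ gives accuracy $CN^{-1/(2m+2)}$.*

**Proof.** See Section EC.2. □

### 3.2. A Matching Lower Bound

In the following examples, the only decision before the final recourse is $x=x_T(u)\in[0,1]$. We take $y$ to be scalar. Any further coordinates of the last stage are set to zero and ignored.

**Example 1 (investment).** The cost is $f(x,u,y)=xy$.

**Example 2 (newsvendor).** We buy $x$ units at price 1 and sell at price 2 against demand $(1-y)/2$. Thus $f(x,u,y)=\max\{-x,\;x+y-1\}$. In linear form, the uncertainty appears only on the right-hand side.

**Example 3 (investment with a surcharge).** The cost is $f(x,u,y)=x(y+g(u))$, where

$$
g(u)=\big[\|u\|-\tfrac12\big]_+ .
$$

In linear form, we minimize $w\le 2$ subject to $w\ge xy$ and $w\ge x(y\pm u_i-\tfrac12)$ for $i\in[m]$.

The next theorem is the main result of the paper.

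**Theorem 2.** *Fix $m$, $\lambda$, and one of Examples 1–3. For every sufficiently large $N$, there is a distribution satisfying Assumption 2 with $L=1$ for which the following holds with probability at least $1-\exp(-cN^{1/(2m+2)})$. For all $\lambda$-regular sets, with any radii, and for all rules $x$,*

$$
R(x)+\hat R_N(x)\ge cN^{-1/(2m+2)} .
$$

*For Example 3, the coordinates of $\xi$ are independent under this distribution.*

**Proof.** See Section EC.3. □

Thus no rule is nearly optimal for both the robust and the stochastic problem. The bound holds for all radii on a single event, so it applies to cross-validation and to an oracle that knows $\mathbb P$. It also holds however ties between optimal rules are broken.

The same construction determines the rate for the radius used by BSS.

**Corollary 1.** *Let the sets be $\lambda$-regular with common radius $\kappa N^{-1/(d+1)}$, and let $N$ be sufficiently large. Under Assumptions 1 and 2, Problem (2) has accuracy $CN^{-1/(2d+2)}$. For each of Examples 1–3, there is a distribution with $L=1$ under which $R(x)+\hat R_N(x)\ge cN^{-1/(2d+2)}$ for all rules, with the probability stated in Theorem 2.*

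**Proof.** See Section EC.3. □

The distribution in Theorem 2 depends on $N$, whereas BSS fix the distribution and let $N$ grow. Fixing it does not change the exponent.

**Theorem 3.** *Fix $m$ and $\lambda$, and consider Example 1. There are $\epsilon_0>0$ and a single distribution, satisfying Assumption 2 with $L=4$, for which the following holds almost surely for all large $N$. For all $\lambda$-regular sets with a common radius $\epsilon\le\epsilon_0$, and for all rules $x$,*

$$
R(x)+\hat R_N(x)\ge cN^{-1/(2m+2)}(\log N)^{-4}.
$$

**Proof.** See Section EC.4. □

### 3.3. On the Conservatism of Overlapping Uncertainty Sets

If a rule changes its decision between two nearby histories, the adversary can send each nearby sample to the worse side. Along a chain of overlapping sets, this charge can erase every gain from adapting.

**Lemma 1.** *Let $x$ be a $[0,1]$-valued rule, let $A_1,\dots,A_k$ be nonempty sets of histories, and let $I_1,\dots,I_k$ be disjoint subsets of $[N]$. Suppose the numbers $Z_j$ satisfy*

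$$
\phi_j(x)\ge Z_j\,x(u)\qquad\text{whenever } j\in I_l,\ u\in A_{l'},\ |l-l'|\le1 .\tag{3}
$$

*Put $D_l=\sum_{j\in I_l}Z_j$. Suppose that, for some $B\ge0$, we have $\sum_{j\in I_l}[Z_j]_+\ge B$ for every $l$, and every sum of consecutive $D_l$ has absolute value at most $B/2$. Then*

$$
\sum_{l=1}^k\sum_{j\in I_l}\phi_j(x)\ge(D_1+\dots+D_k)\sup_{u\in A_1\cup\dots\cup A_k}x(u).
$$

**Proof.** Let $a_l=\sup_{A_l}x$. Taking limits in (3) gives $\phi_j(x)\ge Z_ja_{l'}$ for $j\in I_l$ and $|l-l'|\le1$. Use the largest such $a_{l'}$ when $Z_j>0$, and use $a_l$ otherwise. This gives

$$
\sum_{j\in I_l}\phi_j(x)\ge D_la_l+B\Big(\max_{|l'-l|\le1}a_{l'}-a_l\Big)\ge D_la_l+\frac B2\sum_{|l'-l|=1}[a_{l'}-a_l]_+ .
$$

The sum over $l$ is therefore at least $\sum_lD_la_l+BV/2$, where $V=\sum_{l<k}|a_{l+1}-a_l|$. Let $q$ maximize $a_l$. Summation by parts gives

$$
\sum_lD_l(a_l-a_q)=\sum_{l<q}\Big(\sum_{i\le l}D_i\Big)(a_l-a_{l+1})+\sum_{q\le l<k}\Big(\sum_{i>l}D_i\Big)(a_{l+1}-a_l)\ge-\frac{BV}2 .
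$$

Combining the two bounds proves the lemma. □

Informally, the lemma says that SRO ignores an expected profit of size $\delta$ unless it persists over a distance of order $\epsilon/\delta$. A Lipschitz profit of that size can vanish within distance $\delta$, so regret $\delta$ requires $\epsilon\lesssim\delta^2$. At such a radius, histories that are order $\delta^2$ apart need not share any data. There can be $\delta^{-2m}$ of them, and each needs $\delta^{-2}$ samples. This accounts for the exponent $2m+2$.

## 4. Convergence Rates when the History Has a Density

The distribution in Theorem 2 is discrete. We now show that a density improves the exponent only slightly.

**Assumption 3.** The history $u$ has a density with values in $[1/b,b]$ on $[-1,1]^m$.

**Theorem 4.** *Under Assumptions 1–3, let $N\ge3$, and let the sets be $\lambda$-regular with a deterministic common radius $\epsilon\in(0,1]$. Then Problem (2) has accuracy*

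$$
C\Big(\sqrt\epsilon+\frac{(\log N)^3}{N\epsilon^m}\Big).
$$

*In particular, a suitable radius gives accuracy $C\big((\log N)^3/N\big)^{1/(2m+1)}$.*

**Proof.** See Section EC.5. □

The improvement arises because the charge for variation absorbs most of the sampling noise. This resembles the behavior of total variation penalties in regression (Mammen and van de Geer 1997). The $\infty$-Wasserstein bound of García Trillos and Slepčev (2015) would not suffice here. It needs a density for the whole path and a radius of order at least $N^{-1/d}$, which leads to the slower rate $N^{-1/(2d)}$.

A lower bound for every optimal rule must now exclude very small radii. At radius zero, a true optimal rule solves Problem (2) after a change at $N$ points, although the data do not identify it. We say that the sets *cover most histories* if the union of their projections onto the $u$-coordinates contains a set of probability at least $7/8$. This is a much weaker requirement than the coverage in Theorem 3 of BSS.

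**Theorem 5.** *Fix $m$ and $\lambda$, and consider Example 1. For every sufficiently large $N$, there is a distribution with $u$ uniform on $[-1,1]^m$, satisfying Assumption 2 with $L=5$, for which the following holds with probability at least $1-1/N$. For all $\lambda$-regular sets that have a common radius and cover most histories, every optimal rule for Problem (2) satisfies*

$$
R(x)\ge cN^{-1/(2m+1)}/\log N .
$$

*Optimal rules exist whenever the sets are closed.*

**Proof.** See Section EC.6. □

## 5. Relationship to the Minimax Rate

The slow rates come from the choice of uncertainty sets. To see this, partition $[-1,1]$ into $\lceil2/h\rceil$ disjoint intervals of equal length, and take products to partition $\Xi$ into cells.

**Proposition 2.** *(a) Under Assumptions 1 and 2, let $h=N^{-1/(m+2)}$ and let $\mathcal U^j$ be the cell containing $\hat\xi^j$. Then Problem (2) has accuracy $CN^{-1/(m+2)}$.*

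*(b) In Example 1, every method has expected regret at least $cN^{-1/(m+2)}$ for some distribution with uniform $u$ and $L=1$.*

**Proof.** See Section EC.2. □

We include this proposition as a benchmark. Part (a) is essentially the adapted empirical measure of Backhoff et al. (2022) in robust form. Part (b) is the classical lower bound for nonparametric classification (Yang 1999). Table 1 collects the rates. Balls attain the minimax exponent under Assumption 3 only when $m=1$, and without Assumption 3 they do not attain it for any $m\ge1$.

**Table 1.** Worst-case regret under Assumptions 1 and 2, for fixed $L\ge5$.

| Uncertainty sets | Rate | Scalar stages |
|---|---|---|
| Balls, radius of BSS | $N^{-1/(2d+2)}$ | $N^{-1/(2T+2)}$ |
| Balls, best radii | $N^{-1/(2m+2)}$ | $N^{-1/(2T)}$ |
| Balls covering most histories, best common radius, Assumption 3 (up to logarithms) | $N^{-1/(2m+1)}$ | $N^{-1/(2T-1)}$ |
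| Cells (minimax) | $N^{-1/(m+2)}$ | $N^{-1/(T+1)}$ |

## 6. Conclusion

For bounded problems with Lipschitz costs and transitions, optimally tuned SRO has worst-case regret of order $N^{-1/(2m+2)}$. A different norm, coordinate-wise radii, and independence of the stages all leave this rate unchanged. Disjoint cells recover the minimax rate within the same framework.

Our lower bounds concern the decision rules of the unrestricted robust problem. They do not address the optimal value alone, or SRO over a restricted class such as linear decision rules. The logarithmic factors in Theorems 3–5 remain open.

## References

Backhoff J, Bartl D, Beiglböck M, Wiesel J (2022) Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32(1):529–550.

Bertsimas D, McCord C, Sturt B (2023) Dynamic optimization with side information. *Eur. J. Oper. Res.* 304(2):634–651.

Bertsimas D, Shtern S, Sturt B (2018) A data-driven approach for multi-stage linear optimization. Preprint, to which our theorem numbers refer. Revised version in *Management Sci.* 69(1):51–74, 2023.

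Bertsimas D, Shtern S, Sturt B (2022) Two-stage sample robust optimization. *Oper. Res.* 70(1):624–640.

Blanchet J, Larsson M, Park J, Wiesel J (2024) Bounding adapted Wasserstein metrics. arXiv:2407.21492.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Bungert L, García Trillos N, Murray R (2023) The geometry of adversarial training in binary classification. *Inf. Inference* 12(2):921–968.

Dai L, Ho CP (2026) When is two-stage sample robust optimization asymptotically optimal? A simple perspective. arXiv:2608.22999.

Gao R, Arora R, Huang Y (2024) Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

García Trillos N, Slepčev D (2015) On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67(6):1358–1383.

Mammen E, van de Geer S (1997) Locally adaptive regression splines. *Ann. Statist.* 25(1):387–413.

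Morris R, Murray R, Stinson K (2026) On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

*On optimality of adversarial training for shallow ReLU networks in regression* (2026). arXiv:2612.32116.

Sturt B (2023) A nonparametric algorithm for optimal stopping based on robust optimization. *Oper. Res.* 71(5):1530–1557.

Villani C (2009) *Optimal Transport: Old and New* (Springer).

Yang Y (1999) Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Trans. Inform. Theory* 45(7):2271–2284.

Yen ND (1995) Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* 20(3):695–708.

# Electronic Companion

We use Bernstein's inequality in the following form. Consider a sum of independent variables that are bounded by a constant and have total variance at most $\sigma^2$. It deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\sigma^2,t\})$. For this inequality, symmetrization, and Dudley's entropy bound, see Boucheron et al. (2013).

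## EC.1. Proof of Proposition 1 from Section 2.1

For a fixed matrix $H$, the Euclidean projection of a point $w'$ onto $\{w:Hw\le r\}$ is Lipschitz in $(w',r)$, over those $r$ for which the polyhedron is nonempty (Yen 1995).

Let $\mathcal X_t=\mathcal Z_t\times\mathcal B_t$. Given proposals $(z_t,w_t')\in\mathcal X_t$ for $t\le T$ and $w'_{T+1}\in\mathcal B_{T+1}$, define $w_1,\dots,w_{T+1}$ in turn by projecting $w_t'$ onto the feasible set of stage $t$. This map is nonanticipative. By induction on $t$, it is Lipschitz in the proposals and in $\xi$.

Let $f$ be the resulting cost, minimized over $w'_{T+1}$. Then $f$ is Lipschitz, and a Borel selection of the minimizer gives (a). For (b), use the decisions of the given rule, clipped to the boxes, as proposals. On any path where that rule is feasible, neither clipping nor projection changes them. □

## EC.2. Proofs of Theorem 1 and Proposition 2 from Sections 3.1 and 5

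Suppose that $W_1,W_2\ge0$ satisfy

$$
J(x)\le\hat J_N(x)+W_1\ \text{ for all }x,\qquad \hat J_N^*\le J^*+W_2 .\tag{EC.1}
$$

Then $W=W_1+W_2$ meets both inequalities of Definition 2. We bound the two terms separately. Write

$$
F(a,u)=\int f(a,u,y)\,\mathbb P_T(dy\mid u).
$$

By Assumptions 1 and 2, $F$ is Lipschitz, and $J(x)=\mathbb E F(x(u),u)$. A *grid of mesh $h$* is a product of finite partitions of $[-1,1]$ into intervals of length at most $h$.

**Lemma EC.1.** *For every grid of mesh $h$ on $[-1,1]^m$, there is a rule $x^h$ that is constant on each cell and satisfies $R(x^h)\le Ch$.*

**Proof.** Let $\mathbb P_1$ be the law of $\xi_1$. Set $V_T=f$ and, for $t=T,\dots,1$,

$$
Q_t(a_{1:t},\xi_{1:t-1})=\int V_t(a_{1:t},\xi_{1:t})\,\mathbb P_t(d\xi_t\mid\xi_{1:t-1}),\qquad V_{t-1}=\min_{a_t\in\mathcal X_t}Q_t .
$$

Each step multiplies the Lipschitz constant by at most $1+L$. Evaluating these functions along any rule $x$ gives

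$$
J(x)-V_0=\sum_{t=1}^T\mathbb E[Q_t-V_{t-1}]\ge0 .
$$

Hence $J^*\ge V_0$. Let $\bar\xi$ be obtained by rounding each coordinate to a fixed point of its interval. Choose $x^h_t$ to minimize $Q_t(x^h_{1:t-1},\cdot,\bar\xi_{1:t-1})$. This rule is nonanticipative and constant on cells, and each term of the sum is at most $Ch$. □

**Lemma EC.2.** *Take a grid of mesh $h$ on $[-1,1]^m$ with $K$ cells. Suppose that $\mathcal U^j\supseteq A\times\{\hat y^j\}$ whenever $\hat u^j$ lies in the cell $A$. Then one can choose $W_1$ with $\mathbb EW_1\le C(h+\sqrt{K/N})$.*

**Proof.** Let $p_A=\mathbb P(u\in A)$, let $n_A$ be the number of samples with history in $A$, and put

$$
\Delta_A=\sup_{a\in\mathcal X}\Big|\frac1N\sum_{j:\hat u^j\in A}f(a,\hat\xi^j)-\mathbb E\big[f(a,\xi)\mathbb I\{u\in A\}\big]\Big| .
$$

For any $u'\in A$, all of these samples can be moved to the history $u'$. Therefore

$$
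\frac1N\sum_{j:\hat u^j\in A}\phi_j(x)\ge p_AF(x(u'),u')-\Delta_A-Ch\Big(p_A+\frac{n_A}N\Big).
$$

Average $u'$ over the conditional law of $u$ on $A$, and sum over the cells with $p_A>0$. This shows that $W_1=Ch+\sum_A\Delta_A$ is a valid choice.

Let $\sigma_j$ be independent random signs. Given the data, the process $a\mapsto\sum_{j:\hat u^j\in A}\sigma_jf(a,\hat\xi^j)$ has sub-Gaussian increments with parameter $C\sqrt{n_A}\|a-a'\|$. Its value at any fixed point has second moment at most $Cn_A$. Since $\mathcal X$ is bounded and finite-dimensional, Dudley's bound shows that its expected absolute supremum is at most $C\sqrt{n_A}$. Symmetrization then gives $\mathbb E\Delta_A\le C\sqrt{p_A/N}$. Finally, $\sum_A\sqrt{p_A}\le\sqrt K$. □

**Lemma EC.3.** *For $\lambda$-regular sets with a deterministic common radius $\epsilon\in(0,1]$, one can choose $W_2$ with $\mathbb EW_2\le C(\sqrt\epsilon+N^{-1/2})$.*

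**Proof.** Let $h=\sqrt\epsilon$, and use the grid with breakpoints $\theta+h\mathbb Z$ in each coordinate. Call a history *exposed* if one of its coordinates is within $\epsilon$ of a breakpoint. If $\theta$ is uniform on $[0,h)$, each history is exposed with probability at most $2m\epsilon/h$. We may thus fix $\theta$ so that $\mathbb P(u\text{ is exposed})\le2m\sqrt\epsilon$.

The rule $x^h$ of Lemma EC.1 is constant on $\mathcal U^j$ unless $\hat u^j$ is exposed. Hence

$$
\phi_j(x^h)\le f(x^h(\hat u^j),\hat\xi^j)+C\epsilon+C\,\mathbb I\{\hat u^j\text{ is exposed}\}.
$$

The average of the first terms differs from $J(x^h)\le J^*+Ch$ by at most $CN^{-1/2}$ in expected absolute value. Since $\hat J_N^*\le\hat J_N(x^h)$, the claim follows. □

**Proof of Theorem 1.** Apply Lemma EC.2 with mesh $\epsilon/\lambda$ and $K\le(3\lambda/\epsilon)^m$. Combine it with Lemma EC.3 and (EC.1). □

**Proof of Proposition 2.** (a) Lemma EC.2 applies with $K\le(3/h)^m$. The rule $x^h$ for the same grid is constant on every $\mathcal U^j$, so $\phi_j(x^h)\le f(x^h(\hat u^j),\hat\xi^j)+Ch$. Thus we can take $\mathbb EW_2\le C(h+N^{-1/2})$. The accuracy is $C(h+(Nh^m)^{-1/2})$, as claimed.

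(b) Divide $[-1,1]^m$ into $k^m$ equal cubes, and give each cube $A$ a sign $\sigma_A$. On $A$, let $y\in\{-1,1\}$ have conditional mean $\eta(u)=\sigma_A\operatorname{dist}(u,\partial A)/2$. Assumption 2 holds with $L=1$.

Changing one sign changes the law of the data by at most $CNk^{-m-2}$ in Kullback–Leibler divergence. For $k=\lceil C'N^{1/(m+2)}\rceil$ with $C'$ large, Pinsker's inequality bounds the total variation distance by $1/2$. For any rule, the regrets on $A$ under the two signs add up to $\mathbb E[|\eta(u)|\mathbb I\{u\in A\}]\ge ck^{-m-1}$. The two expected regrets of any method on $A$ therefore add up to at least half of this. Averaging over the signs and summing over the cubes gives expected regret at least $c/k$. □

## EC.3. Proofs of Theorem 2 and Corollary 1 from Section 3.2

### EC.3.1. The construction

Let $k$ be a large multiple of 8, and put

$$
\delta=\frac1{32k},\qquad s=\frac1{8k^2}=\frac{4\delta}k,\qquad r=\frac1{8\lambda}.
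$$

Define

$$
G_+=\{\tfrac12+ls:\ l\in[k]\},\qquad G_-=\{-\tfrac12+2\lambda sl:\ l\in\mathbb Z,\ |2\lambda sl|\le r\}.
$$

The size of $G_-$ is of order $k^2$. Under the distribution $\mathbb P^{(k)}$, the coordinates of $u$ are independent. Each follows the equal mixture of the uniform distributions on $G_-$ and $G_+$. We call the possible values of $u$ *sites*.

The variable $y$ takes values in $\{-1,1\}$. In Examples 1 and 2, its conditional mean is $g(u)-\delta$, so Assumption 2 holds with $L=1$. In Example 3, it is independent of $u$ and has mean $-\delta$.

Let $\gamma(u,y)=f(1,u,y)$. In all three examples, $\gamma$ is 1-Lipschitz in $u$, and

$$
f(0,\cdot)=0\ \text{ on }\Xi,\qquad f(a,u,\pm1)=a\,\gamma(u,\pm1),\qquad \mathbb E[\gamma(\xi)\mid u]=g(u)-\delta .
$$

Thus $J(x)=\mathbb E[x(u)(g(u)-\delta)]$, which gives

$$
R(x)\ge\frac\delta2\,\mathbb E\big[(1-x(u))\,\mathbb I\{g(u)\le\delta/2\}\big].\tag{EC.2}
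$$

**Proposition EC.1.** *Let $k$ be a sufficiently large multiple of 8, and draw $N\ge k^{2m+2}$ samples from $\mathbb P^{(k)}$. Each of the following statements holds with probability at least $1-\exp(-cN^{1/(2m+2)})$.*

*(a) For all $\lambda$-regular sets with $\max_{i\le m}\epsilon_i\ge\lambda s$, every rule satisfies $R(x)+\hat R_N(x)\ge c/k$.*

*(b) Provided that $N\le(4k)^{2m+2}$, the same bound holds for all $\lambda$-regular sets with $\max_{i\le m}\epsilon_i<\lambda s$.*

### EC.3.2. Large radii: proof of part (a)

Fix $i\in[m]$. Holding the other coordinates of a site fixed and letting $u_i$ range over $G_+$ gives a *right line*. Letting $u_i$ range over $G_-$ gives a *left line*. The events below depend only on the data, and we take a union bound over all $i$ and all lines.

*Step 1: right lines.* Let $u^{(1)},\dots,u^{(k)}$ be the sites of a right line, in increasing order. They have a common probability $p\ge ck^{1-2m}$. Let $I_l=\{j:\hat u^j=u^{(l)}\}$, and for $j\in I_l$ define

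$$
Z_j=\gamma(\hat\xi^j)-g(\hat u^j)+(l-1)s .
$$

Since $g(u^{(l)})\ge ls$, we have $Z_j\le\gamma(\hat\xi^j)-s$. If $\epsilon_i\ge\lambda s$, then $\mathcal U^j$ contains $(u^{(l')},\hat y^j)$ for $|l'-l|\le1$, and $\gamma\ge Z_j$ at that point. Hence (3) holds with $A_l=\{u^{(l)}\}$.

We have $\mathbb ED_l=Np((l-1)s-\delta)$. Therefore

$$
|\mathbb ED_l|\le3\delta Np,\qquad \sum_l\mathbb ED_l=\Big(1-\frac2k\Big)\delta kNp\ge\frac34\delta kNp .
$$

At each site, $g\le1/8$, and $y=1$ with conditional probability at least $3/7$. When $\hat y^j=1$, we have $Z_j\ge7/8$. Thus $\mathbb E\sum_{j\in I_l}[Z_j]_+\ge3Np/8$.

Both $D_l$ and this last sum are sums of $N$ independent bounded variables with total variance at most $4Np$. By Bernstein's inequality,

$$
|D_l-\mathbb ED_l|\le\frac{\delta Np}4,\qquad \sum_{j\in I_l}[Z_j]_+\ge\frac{Np}4
$$

hold at all sites of all right lines, except with probability $Ck^{2m}\exp(-cN/k^{2m+1})$.

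On this event, every sum of consecutive $D_l$ has absolute value at most $4\delta kNp=Np/8$, and $\sum_lD_l\ge\delta kNp/2$. Apply Lemma 1 with $B=Np/4$, and sum over the right lines. Whenever $\epsilon_i\ge\lambda s$, we obtain

$$
\frac1N\sum_{j:\hat u^j_i>0}\phi_j(x)\ge\frac\delta2\,\mathbb E\big[x(u)\,\mathbb I\{u_i>0\}\big].\tag{EC.3}
$$

*Step 2: the left side of (EC.3) is at most $\hat R_N(x)$.* If $\epsilon_i<1/4$, no uncertainty set meets the hyperplane $u_i=0$. The claim then follows by comparing $x$ with the rule $x(u)\mathbb I\{u_i<0\}$.

Suppose that $\epsilon_i\ge1/4$. Then $\epsilon_i/\lambda\ge2r$, so a sample on a left line can be moved to any site of that line. Let $a$ be the maximum of $x$ on the line, and put $Z_j'=\min\{\gamma(\hat\xi^j),1\}$.

- If $\hat y^j=1$, moving the sample to the maximizer gives $\phi_j(x)\ge a=Z_j'a$.
- If $\hat y^j=-1$, then $Z_j'<0$, and leaving the sample in place gives $\phi_j(x)\ge Z_j'a$.

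In each example, $\mathbb E[Z_j'\mid\hat u^j]\ge g(\hat u^j)/2-\delta$. For large $k$, at least a fifth of the sites of a left line have $g\ge r/2$. The conditional mean of $Z_j'$ on the line is therefore at least $r/20-\delta\ge r/40$. Each left line has probability at least $ck^{2-2m}$. By Bernstein's inequality, the sum of the $Z_j'$ is nonnegative on every left line, except with probability $Ck^{2m}\exp(-cNk^{2-2m})$.

It follows that $\sum_{j:\hat u_i^j<0}\phi_j(x)\ge0$. Since $\hat J_N^*\le\hat J_N(0)=0$, the claim holds in this case too.

*Step 3: conclusion.* Adding (EC.2) and (EC.3), and using Step 2, we get

$$
R(x)+\hat R_N(x)\ge\frac\delta2\,\mathbb P\big(u_i>0,\ g(u)\le\delta/2\big)\ge\frac\delta2\cdot\frac1{16}\cdot4^{1-m}.
$$

For the last inequality, require $u_i$ to be among the first $k/8$ points of $G_+$, and require the other coordinates to lie in $G_-\cap[-\frac12,0]$.

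Finally, let $t=N^{1/(2m+2)}$. Then $k\le t$ and $N/k^{2m+1}\ge t$. The total failure probability is at most $Ct^{2m}e^{-ct}$, which has the stated form for large $k$. □

### EC.3.3. Small radii: proof of part (b)

Let $\mathcal S=(G_-\cap[-\frac12,0])^m$. On $\mathcal S$ we have $g=0$ and $\gamma(u,y)=y$. Its sites have a common probability $p$ of order $k^{-2m}$, and $p|\mathcal S|\ge4^{-m}$. Call $u\in\mathcal S$ *misleading* if

$$
\sum_{j:\hat u^j=u}\hat y^j\ge\delta Np .
$$

Every other site is at distance at least $2\lambda s$ from $u\in\mathcal S$. Hence the open cube of half-width $\lambda s$ around $u$ contains the projected uncertainty sets of the samples at $u$, and it meets no others. Setting $x$ to zero on the cubes around the misleading sites shows that

$$
\hat R_N(x)\ge\delta p\sum_{u\text{ misleading}}x(u).
$$

Together with (EC.2), this gives

$$
R(x)+\hat R_N(x)\ge\frac{\delta p}2\cdot\#\{\text{misleading sites}\}.
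$$

It remains to count these sites. The bounds on $N$ make $Np$ of order $k^2$. Except with probability $Ck^{2m}e^{-ck^2}$, each site of $\mathcal S$ receives a number $n\in[Np/2,2Np]$ of samples. Condition on histories for which this holds.

The sums of the $\hat y^j$ at different sites are then independent. Each has mean $-\delta n$ and standard deviation at least $\sqrt n/2$. The threshold $\delta Np$ exceeds the mean by at most $3\delta Np\le C\sqrt n$. By the Berry–Esseen theorem, for large $k$ each site is misleading with probability at least a constant $c_1>0$. By Hoeffding's inequality, at least $c_1|\mathcal S|/2$ sites are misleading, except with probability $e^{-c|\mathcal S|}\le e^{-ck^2}$. Since $N^{1/(2m+2)}\le4k$, this proves (b). □

### EC.3.4. Choice of parameters

**Proof of Theorem 2.** Let $k$ be the largest multiple of 8 with $k^{2m+2}\le N$. Both parts of Proposition EC.1 apply, and together they cover all radii. □

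**Proof of Corollary 1.** The upper bound follows from Theorem 1, since $d\ge m+1$. For the lower bound, let $k$ be the smallest multiple of 8 with $\lambda s\le\kappa N^{-1/(d+1)}$. Then $k$ is of order $N^{1/(2d+2)}$, so $N\ge k^{2m+2}$ for large $N$. Apply Proposition EC.1(a). □

## EC.4. Proof of Theorem 3 from Section 3.2

We combine shrunken copies of the distributions $\mathbb P^{(2^l)}$. Fix a large $l_0$. For $l\ge l_0$, let $w_l=l^{-2}$ and $\pi_l=w_l/\sum_{l'\ge l_0}w_{l'}$. Choose disjoint intervals $[\tau_l-2w_l,\tau_l+2w_l]\subset[-1,1]$. With probability $\pi_l$, draw $(u',y')$ from $\mathbb P^{(2^l)}$ and set

$$
\xi=(\tau_l\mathbf e+w_lu',\ w_ly').
$$

*Step 1: Assumption 2 holds.* For $2\le t<T$, the conditional law of $\xi_t$ within copy $l$ is a fixed law supported within $w_l$ of $\tau_l\mathbf e$. When $|u_1-\tau_l|\le2w_l$, use this law with probability $\min\{1,2-|u_1-\tau_l|/w_l\}$. In all remaining cases, use the default $\xi_t=u_1\mathbf e$.

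For $t=T$ and $u=\tau_l\mathbf e+w_lu'$ with $\|u'\|\le2$, use the law of $w_l\min\{1,2-\|u'\|\}y'$. Here $y'\in\{-1,1\}$ has mean $\min\{g(u'),\frac12\}-2^{-l}/32$. Elsewhere, use the default $y=0$.

These are versions of the conditional distributions. Each is 4-Lipschitz on each region and agrees with its 1-Lipschitz default on the boundary of that region. Each is therefore 4-Lipschitz everywhere.

*Step 2: many copies are hard at once.* Let $l^*$ be the largest $l$ with $N\pi_l/2\ge2^{l(2m+2)}$. Then $2^{l^*}\le N^{1/(2m+2)}$. Maximality and $\pi_{l^*}\le2\pi_{l^*+1}$ give $2N\pi_{l^*}\le(4\cdot2^{l^*})^{2m+2}$.

Let $N_l$ count the samples from copy $l$. Consider the event that $N_l\in[N\pi_l/2,2N\pi_l]$ for all $l_0\le l\le l^*$, that Proposition EC.1(a) holds for each of these copies, and that Proposition EC.1(b) holds for copy $l^*$. Conditioning on the copy of each sample shows that this event fails with probability at most

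$$
C\log N\,\exp\!\big(-c(N/\log^2N)^{1/(2m+2)}\big).
$$

By the Borel–Cantelli lemma, the event holds almost surely for all large $N$.

*Step 3: each radius is handled by one copy.* Let $l\le l^*$ and $\epsilon<w_l/2$. The open cube of half-width $3w_l/2$ around $\tau_l\mathbf e$ contains the projected sets of copy $l$ and meets no others. Problem (2) therefore has a separate subproblem for this copy.

After rescaling, the subproblem is Example 1 with radius $\epsilon/w_l$ and with costs multiplied by $w_l$. The rescaled sets may extend beyond $\Xi$. This does not affect the proof of Proposition EC.1, because $f(0,\cdot)=0$ everywhere in Example 1. Since regret is additive over histories,

$$
R(x)+\hat R_N(x)\ge c\,\pi_lw_l2^{-l}\ge cN^{-1/(2m+2)}(\log N)^{-4}.
$$

This bound holds for $\epsilon\in[\lambda w_l4^{-l}/8,\ w_l/2)$ when $l<l^*$, and for $\epsilon\in[0,w_{l^*}/2)$ when $l=l^*$. For large $l_0$, consecutive intervals overlap, so together they cover $[0,w_{l_0}/2)$. Take $\epsilon_0=w_{l_0}/4$. □

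## EC.5. Proof of Theorem 4 from Section 4

Since $2N^{-1/2}\le\sqrt\epsilon+1/(N\epsilon^m)$, Lemma EC.3 bounds $W_2$ as required. It remains to bound $W_1$.

Let $k$ be the smallest power of two with $4/k^2\le\epsilon/\lambda$. Divide $[-1,1]^m$ into $k^{2m}$ cells of side $2/k^2$. Group them into *rows* of $k$ consecutive cells along the $m$th coordinate. Each row has diameter $2/k$, and a sample can be moved to any history in its own cell or an adjacent cell of its row.

Put $M=N/k^{2m}$, which is of order $N\epsilon^m$. We may assume $M\ge1$, since otherwise the theorem follows from the boundedness of $f$.

*Step 1: one conditional law per row.* In each row, fix a point $\bar u$, and write $\nu=\mathbb P_T(\cdot\mid\bar u)$ and $\psi_a(y)=f(a,\bar u,y)$. Optimal couplings can be chosen measurably in their marginals (Villani 2009, Corollary 5.22). We can therefore add variables $\tilde y^j$ so that the triples $(\hat u^j,\hat y^j,\tilde y^j)$ are independent and identically distributed, $\tilde y^j$ has the law $\nu$ of its row given $\hat u^j$, and $\mathbb E\|\tilde y^j-\hat y^j\|\le2L/k$.

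Let $\mathcal A\subseteq\mathcal X$ be a $1/N$-net whose size is polynomial in $N$. Given a rule $x$, let $\bar x(u)$ be a point of $\mathcal A$ nearest to $x(u)$. Consider a row with cells $A_1,\dots,A_k$. Let $p_l=\mathbb P(u\in A_l)$ and $I_l=\{j:\hat u^j\in A_l\}$. Choose $a_l\in\bar x(A_l)$ to maximize $F(\cdot,\bar u)$. Since $1/N\le1/k$,

$$
\begin{aligned}
F(x(u),u)&\le F(a_l,\bar u)+C/k &&\text{for }u\in A_l,\\
\phi_j(x)&\ge\max_{|l'-l|\le1}\psi_{a_{l'}}(\tilde y^j)-C/k-C\|\tilde y^j-\hat y^j\| &&\text{for }j\in I_l .
\end{aligned}\tag{EC.4}
$$

*Step 2: concentration.* For an interval $\Gamma\subseteq[k]$, define

$$
S_\Gamma(a)=\sum_{l\in\Gamma}\Big(\sum_{j\in I_l}\psi_a(\tilde y^j)-Np_lF(a,\bar u)\Big),\qquad \rho(a,a')=\int|\psi_a-\psi_{a'}|\,d\nu .
$$

By Assumption 3, $2M/b\le Np_l\le2^mbM$. Thus $S_\Gamma(a)-S_\Gamma(a')$ is a centered sum of $N$ independent bounded variables with total variance at most $C|\Gamma|M\rho(a,a')$.

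Apply Bernstein's inequality and a union bound over polynomially many events. For a suitable $\Lambda=C\log N$, the following hold with probability at least $1-1/N$, in every row and for all $\Gamma$, $l$, and $a,a'\in\mathcal A$:

$$
|S_\Gamma(a)-S_\Gamma(a')|\le\sqrt{|\Gamma|M\rho(a,a')\Lambda}+\Lambda,\qquad |S_{[k]}(a)|\le\sqrt{kM\Lambda}+\Lambda,\tag{EC.5}
$$

$$
\sum_{j\in I_l}[\psi_{a'}(\tilde y^j)-\psi_a(\tilde y^j)]_+\ge\frac Mb\int[\psi_{a'}-\psi_a]_+\,d\nu-\Lambda .\tag{EC.6}
$$

For (EC.6), the summands are bounded and nonnegative, so the variance of the sum is at most a constant times its mean. The sum is therefore at least half its mean minus $\Lambda$.

*Step 3: the charge for variation.* Let $V=\sum_{l<k}\rho(a_l,a_{l+1})$, and let

$$
E=\sum_l\sum_{j\in I_l}\max_{|l'-l|\le1}\psi_{a_{l'}}(\tilde y^j)-N\sum_lp_lF(a_l,\bar u).
$$

Each maximum is at least $\psi_{a_l}+\frac12\sum_{|l'-l|=1}[\psi_{a_{l'}}-\psi_{a_l}]_+$. Hence (EC.6) gives

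$$
E\ge\sum_lS_{\{l\}}(a_l)+\frac{MV}{2b}-k\Lambda .\tag{EC.7}
$$

*Step 4: the charge absorbs the noise.* For a dyadic interval $\Gamma\subseteq[k]$, let $a_\Gamma=a_{\min\Gamma}$, and let $\Gamma'$ denote its right half. Splitting $[k]$ repeatedly into halves gives the identity

$$
\sum_lS_{\{l\}}(a_l)=S_{[k]}(a_1)+\sum_{\Gamma\text{ dyadic},\ |\Gamma|\ge2}\big(S_{\Gamma'}(a_{\Gamma'})-S_{\Gamma'}(a_\Gamma)\big).
$$

The last sum has $k-1$ terms on $\log_2k$ levels. The intervals on one level are disjoint. On each level, therefore, $\sum|\Gamma'|\le k$, and the triangle inequality gives $\sum\rho(a_{\Gamma'},a_\Gamma)\le V$. By (EC.5) and the Cauchy–Schwarz inequality,

$$
\Big|\sum_lS_{\{l\}}(a_l)\Big|\le\sqrt{kM\Lambda}+(\log_2k)\sqrt{kMV\Lambda}+k\Lambda\le M+\frac{MV}{2b}+Ck\Lambda(\log_2k)^2 .
$$

Substituting into (EC.7) cancels $V$ and leaves $E\ge-M-Ck(\log N)^3$ for every rule.

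There are $N/(kM)$ rows. Summing over them, dividing by $N$, and using (EC.4), we find that every rule satisfies

$$
J(x)-\hat J_N(x)\le\frac Ck+\frac{C(\log N)^3}M+\frac CN\sum_j\|\tilde y^j-\hat y^j\| .
$$

Let $W_1$ be the right side on the event of Step 2, and let $W_1=2\max|f|$ otherwise. Since $1/k\le\sqrt\epsilon$, its expectation has the required order. □

## EC.6. Proof of Theorem 5 from Section 4

### EC.6.1. The construction

Let $C_1$ be a large constant, and let $k$ be the largest multiple of 8 with $k^{2m+1}\le N/(C_1\log N)$. Put

$$
M=\frac N{k^{2m}},\qquad \delta=\frac1{32k},\qquad p=\frac1{16(12\lambda)^mM}.
$$

Then $C_1k\log N\le M\le Ck\log N$. In particular, both $p$ and $\delta$ are at least $cN^{-1/(2m+1)}/\log N$.

Let $u$ be uniform, write $v=u_m$, and let $\eta(v)=\delta(1+2\cos(\pi kv))$. The conditional law of $y$ is as follows.

- For $v\ge0$, the variable $y\in\{-1,1\}$ has mean $\max\{\eta(v),\min\{1,2-4v\}\}$.
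- For $v\le0$, we have $y=-1$ with probability $p\min\{1,[-4v-1]_+\}$. Otherwise, $y=\max\{p/2,\,1+4v\}$.

Both definitions give $y=1$ at $v=0$, and Assumption 2 holds with $L=5$.

We use one observation twice. If $\hat y^j>0$, then $\phi_j(x)\ge0$, so setting $x$ to zero on any set cannot increase $\phi_j(x)$.

### EC.6.2. Three events

(i) Divide $\{v\ge0\}$ into cells of side $2/k^2$ and rows of $k$ cells, as in Section EC.5. Each row spans one period of $\eta$. For the samples in this region, use auxiliary randomness to define independent $Z_j\in\{-1,1\}$ with $Z_j\le\hat y^j$ and conditional mean $\eta(\hat v^j)$. Let $D_l$ be the sum of the $Z_j$ in the $l$th cell of a row.

A sum of consecutive $D_l$ has mean at most $3M/32$ in absolute value and variance at most $kM$. The sum over a whole row has mean $M/32$. Our first event is that all these sums lie within $M/64$ of their means, and that each cell has at least $M/4$ samples with $Z_j=1$. It fails with probability at most $CNe^{-cM/k}$.

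On this event, Lemma 1 applies to every row with $B=M/4$, provided that $\epsilon\ge4\lambda/k^2$. It gives

$$
\sum_{j:\hat v^j\ge0}\phi_j(x)\ge\frac M{64}\sup_{u:\,v\ge0}x(u).\tag{EC.8}
$$

(ii) Call a sample *rare* if $\hat v^j<0$ and $\hat y^j=-1$. The second event is that there are at most $Np$ rare samples. Their expected number is at most $Np/2$, so this fails with probability at most $2e^{-cNp}$, where $Np$ is of order $k^{2m}$.

(iii) Let $\omega=1/(8\lambda)$, and divide $\{v<0\}$ into a fixed number of equal cubes of side at most $\omega$. In this region, $Z_j'=\min\{\hat y^j+\omega,1\}$ has conditional mean at least $(1-p)\omega-p\ge\omega/2$. The third event is that the $Z_j'$ have a nonnegative sum in each cube. It fails with probability at most $Ce^{-cN}$.

For large $C_1$ and $N$, all three events hold with probability at least $1-1/N$.

### EC.6.3. Every radius is bad

Assume the three events, and let $x$ be optimal for Problem (2).

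*Case 1: $\epsilon<4\lambda/k^2$.* The histories within $3\epsilon$ of a rare sample have probability at most $Np(3\epsilon)^m\le1/16$. Let $u$ be any other history that satisfies $v\le-1/2$ and lies in the projection of some $\mathcal U^j$.

Set $x$ to zero on the closed cube of half-width $\epsilon$ around $\hat u^j$. Every sample whose projected set meets this cube lies within $3\epsilon$ of $u$, so its $y$-coordinate is at least $p/2$. Hence no term of the objective increases. The $j$th term becomes zero, whereas $\phi_j(x)\ge(p/2-\epsilon)x(u)$. For large $N$ we have $p/2>4\lambda/k^2$, so optimality forces $x(u)=0$.

Because the sets cover most histories, such $u$ have probability at least $\frac14-\frac18-\frac1{16}=\frac1{16}$. They satisfy $\mathbb E[y\mid u]\le-p/2$. Thus $R(x)\ge p/32$.

*Case 2: $4\lambda/k^2\le\epsilon<1/8$.* Set $x$ to zero on $\{v\ge-1/8\}$. The terms with $\hat v^j\ge0$ become zero. Rare samples have $\hat v^j\le-1/4$, so their terms do not change. All remaining samples have $\hat y^j>0$, so their terms do not increase. By optimality, the left side of (EC.8) is at most zero.

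*Case 3: $\epsilon\ge1/8$.* Fix a history $u$ in one of the cubes from (iii). Each sample in that cube can be moved to $(u,Z_j')$, so these samples contribute at least $x(u)\sum_jZ_j'\ge0$. Thus $\sum_{j:\hat v^j<0}\phi_j(x)\ge0$. Since $\hat J_N(x)\le\hat J_N(0)=0$, the left side of (EC.8) is again at most zero.

In Cases 2 and 3, (EC.8) forces $x=0$ on $\{v\ge0\}$. For $v\ge3/4$, the conditional mean of $y$ is $\eta(v)$. Therefore

$$
R(x)\ge\mathbb E\big[[-\eta(v)]_+\,\mathbb I\{v\ge3/4\}\big]\ge c\delta .
$$

This proves the lower bound in all cases.

### EC.6.4. Existence of optimal rules

Suppose the sets are closed. On the projection of $\mathcal U^j$, the function $\bar y_j(u)=\max\{y:(u,y)\in\mathcal U^j\}$ is Borel, and $\phi_j(x)=\sup_u x(u)\bar y_j(u)$.

Take a minimizing sequence of rules along which each $\phi_j$ converges, say to $\theta_j$. For each $u$, consider the values $a\in[0,1]$ with $a\bar y_j(u)\le\theta_j$ for all $j$ whose projected set contains $u$. They form a closed interval. It is nonempty because it contains every limit point of the decisions at $u$. Its left endpoint is a Borel function of $u$, and this function is an optimal rule. □
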